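# On the Reach of Maximal Coding Rate Reduction for Out-of-Distribution Generalisation: One Environment Suffices on Analytic Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal coding rate reduction (MCR²) is an interpretable objective for data whose classes lie on low-dimensional submanifolds. Zhou et al. (2026a) showed that it can fail completely when an environmental correlation reverses, and concluded that an out-of-distribution (OOD) guarantee needs a further assumption or learning principle. We prove that an analytic form of the manifold hypothesis is such an assumption. Suppose that the classes are connected real-analytic manifolds of positive codimension in generic position, and that training reveals only a small patch of each. With a standard analytic encoder class and weak regularisation, every sufficiently near-optimal MCR² encoder learns to classify the unseen parts of the manifolds, at any fixed coding precision. One training environment suffices, even if the background predicts the training labels perfectly and the target support is disjoint from the source support. The sample size is polylogarithmic in the inverse target error. No encoder in the class needs to flatten the manifolds exactly. We also give a correlation reversal on which MCR² succeeds, while cross-entropy and least squares, with the same kernel and data, rank every positive target example below every negative one at every regularisation strength.

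## 1 Introduction

Interpretable deep learning aims to derive representations and architectures from explicit principles. Maximal coding rate reduction is a prominent example. It maps class submanifolds to separate linear subspaces by expanding the representation as a whole and compressing each class (Yu et al., 2020). Unrolling its optimisation gives white-box networks such as ReduNet (Chan et al., 2022).

Whether this geometry survives a change of environment is much less clear. Zhou et al. (2026a) observe that both objects and backgrounds have low-dimensional structure, so the objective may organise the wrong one. In their two-bit model, an encoder of the background attains the coding optimum and misclassifies every input after correlation reversal. A shared optimal coding operator does not remove the failure. They leave open which assumption would connect coding geometry to stable prediction.

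We answer this question by examining what compression asks of an encoder. Placing a class in a subspace means that certain linear combinations of the features vanish on that class. These are equations, and an analytic equation that holds on a patch of a connected manifold holds on all of it. A class compressed on the training backgrounds should therefore remain compressed on new ones.

This observation is not yet a guarantee. An analytic manifold need not satisfy any equation that the encoder can express. Approximate equations also extend badly: an error $\lambda$ on the source may become $\lambda^c$ on the target, with $c>0$ very small. Low dimensionality resolves both difficulties. We show that it provides equations of accuracy $\lambda$ whose norm is only $\lambda^{-o(1)}$, which is cheap enough to compensate for any $c$.

To our knowledge, this is the first OOD guarantee for MCR². The closest results concern exact polynomial equations of algebraic sets (Livni et al., 2013; Pauwels et al., 2021), or regression of a polynomial or holomorphic target function (Kalavasis et al., 2024; Adcock et al., 2026). We assume neither. Our contributions are as follows.

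- **MCR² generalises from a patch to the whole class manifold.** For generic analytic manifolds of dimension $m$ in $\mathbb R^D$, with $m<D$, training on $n$ samples per class gives target error at most $C\exp(-c\,n^{1/m-1/D}/\log^2 n)$. This holds for any number of classes and any coding precision. When $m=D$, no learner has such a guarantee.
- **The compression operator gives a closed-form classifier with the same property.** If $2m<D$, finitely many samples make this classifier correct at every point of any prescribed compact part of the manifolds.
- **Fitting labels can fail where compression succeeds.** We give an example in which cross-entropy and least squares reverse the target ranking for every sample size, sample weighting and regularisation strength.

## 2 Method

We state the objective, the data model and the encoder class in turn. Vectors and matrices are bold.

### 2.1 The maximal coding rate reduction objective

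Fix $K\ge2$ balanced classes, a feature dimension $d\ge K$ and a coding coefficient $a=d/\epsilon^2>0$. For unit-norm features, the class second moments form a tuple $\mathbf M=(\mathbf M_1,\dots,\mathbf M_K)$ of positive semidefinite $d\times d$ matrices of trace one. Let $\mathcal M$ be the set of these tuples. The objective is

$$
J(\mathbf M)=\frac12\log\det(\mathbf I+a\overline{\mathbf M})-\frac1{2K}\sum_{y=1}^K\log\det(\mathbf I+a\mathbf M_y),\qquad \overline{\mathbf M}=\frac1K\sum_y\mathbf M_y .
$$

We write $J_\star$ for its maximum over $\mathcal M$.

### 2.2 Objects, backgrounds and environments

Class $y$ has a connected real-analytic latent manifold $N_y$ of dimension $m\ge1$, equipped with a smooth volume. Its inputs are generated by

$$
\psi_y(\theta)=\varphi_y(\theta)+\mathbf b_y,\qquad \theta\in N_y,
$$

where $\varphi_y:N_y\to\mathbb R^D$ is real-analytic and nonconstant, and $\mathbf b_y\in\mathbb R^D$ is an offset. The maps need not be injective, and their images may intersect. The learner is given neither the maps nor the offsets.

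A statement holds *for generic offsets* if, for any fixed maps $\varphi_y$, it holds for Lebesgue-almost every $(\mathbf b_1,\dots,\mathbf b_K)$.

An *environment* assigns to each class a law on $N_y$ with compact support and bounded density. We write $\mu_y$ for the source laws and $\nu_y$ for the target laws. **No relation between them is assumed.** For example, $\theta$ may consist of an object pose and a background. The source may show each class on its own small set of backgrounds, and the target may exchange these sets or use entirely new ones.

For each class, we draw $\theta_{y,1},\dots,\theta_{y,n}$ independently from $\mu_y$. We call $\psi_y(\theta_{y,i})$ the *clean inputs*. The observed input $\mathbf x_{y,i}$ may be any point within distance $\lambda$ of its clean input, where $\lambda$ is the regularisation parameter below. Exact observations are a special case.

### 2.3 Encoders and prediction risk

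Encoder coordinates belong to a normed space $\mathcal H$ of functions on $\mathbb R^D$ with two properties.

- **(H1) Analyticity.** All $h\in\mathcal H$ extend holomorphically to a common open set $\Omega\subset\mathbb C^D$ containing $\mathbb R^D$. The unit ball of $\mathcal H$ is uniformly bounded on each compact subset of $\Omega$.
- **(H2) Richness.** There is a positive function $\omega$ such that, for every multi-index $\alpha$, the function $\omega\mathbf x^\alpha$ belongs to $\mathcal H$ and has norm at most $\exp\big(C(1+|\alpha|)\log(2+|\alpha|)\big)$.

The reproducing kernel Hilbert spaces of the Gaussian and exponential kernels satisfy both conditions. So does a class of two-layer cosine networks (Appendix C.1).

For $F\in\mathcal H^d$, put $\|F\|_{\mathcal H}^2=\sum_j\|F_j\|_{\mathcal H}^2$. Let $\mathbf M_y(F)$ be the empirical second moment of the normalised features $F(\mathbf x_{y,i})/\|F(\mathbf x_{y,i})\|_2$. We consider

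$$
\max_{F\in\mathcal H^d}\ J(\mathbf M(F))-\lambda\|F\|_{\mathcal H}^2
\quad\text{subject to}\quad \|F(\mathbf x_{y,i})\|_2\ge1\ \text{ for all }y,i. \tag{1}
$$

The constraint fixes the scale of $F$. Without it, shrinking $F$ would remove the penalty and leave the features unchanged. A *solution* is any feasible $F$ whose value is within $\lambda$ of the supremum. Solutions always exist.

We classify by the nearest subspace, as in Yu et al. (2020). Fix a threshold $\tau>0$, let $\mathbf P_y$ project onto the eigenvectors of $\mathbf M_y(F)$ with eigenvalues above $\tau$, and set

$$
g_F(\mathbf x)=\arg\min_y\|(\mathbf I-\mathbf P_y)F(\mathbf x)\|_2 .
$$

Ties count as errors. Target inputs may also be perturbed, so the risk of a classifier $g$ is

$$
\mathcal L_{\rm te}(g)=\frac1K\sum_y\nu_y\big\{\theta:\ g(\mathbf x)\ne y\text{ for some }\mathbf x\text{ with }\|\mathbf x-\psi_y(\theta)\|_2\le\lambda\big\}.
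$$

Neither the encoder nor the classifier uses target data.

## 3 Compressing analytic classes ensures OOD generalisation

We first identify the property of optimal coding geometry that prediction needs. We then show that low-dimensional classes can be separated at very small cost.

**Lemma 3.1 (Optimal class subspaces are never nested).** *There is $\tau_0=\tau_0(a,d,K)>0$ such that every maximiser of $J$ on $\mathcal M$ has the following properties. All nonzero eigenvalues of each $\mathbf M_y$ are at least $\tau_0$. For $y\ne y'$, the range of $\mathbf M_y$ is not contained in the range of $\mathbf M_{y'}$.*

Yu et al. (2020) prove orthogonality under class-wise rank constraints. We impose no such constraints, and the weaker conclusion of Lemma 3.1 is sufficient here.

For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients, and define

$$
\operatorname{size}(p)=(1+\deg p)\log(2+\deg p)+\log\max\{1,\|p\|_1\}.
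$$

Condition (H2) gives $\|\omega p\|_{\mathcal H}\le e^{C\operatorname{size}(p)}$.

**Proposition 3.2 (Low-dimensional classes are cheap to separate).** *Let $m<D$ and fix points $\theta_y^\circ\in N_y$. For generic offsets and all compact sets $L_y\subset N_y$, there is a constant $C$ with the following property. For every $t\ge3$, there are polynomials $p_1,\dots,p_K$ satisfying*

$$
\operatorname{size}(p_y)\le Ct^{m/D}\log t,\qquad |p_y(\psi_y(\theta_y^\circ))|\ge1,\qquad |p_y|\le e^{-t}\ \text{ on }\psi_{y'}(L_{y'})\ \text{ for }y'\ne y.
$$

Accuracy $e^{-t}$ therefore costs a norm of only $e^{o(t)}$. The learner does not construct these polynomials. Their existence constrains every solution of (1).

**Theorem 3.3 (OOD generalisation from one environment).** *Let $m<D$, $d\ge K$, $a>0$ and $0<\tau<\tau_0$. For generic offsets and every source environment, there are $c_0,n_0>0$ with the following property. Suppose that $n\ge n_0$ and $\lambda=e^{-t}$, where $3\le t\le c_0n^{1/m}$. With probability at least $1-n^{-2}$, every solution $F$ of (1) satisfies*

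$$
\mathcal L_{\rm te}(g_F)\le C\exp\left(-\frac{c\,t^{1-m/D}}{\log t\,\log n}\right) \tag{2}
$$

*simultaneously for all target environments. The constants $c,C>0$ may depend on the target and on the other fixed data, but not on $n$, $\lambda$ or $F$. In particular, $t=c_0n^{1/m}$ gives*

$$
\mathcal L_{\rm te}(g_F)\le C\exp\big(-c\,n^{1/m-1/D}/\log^2n\big).
$$

**Meaning and scope.** The theorem covers a perfect source correlation followed by complete reversal and a change of support. It uses no environment labels, minority examples or invariance penalty. The choice $t=\exp(\sqrt{\log n})$ makes the error tend to zero without knowledge of $m$.

Exact flattening of the manifolds may be impossible. For example, let every $\varphi_y$ be the curve $\theta\mapsto(\cos\theta,\cos\sqrt2\,\theta)$ on $\mathbb R$, and take small generic offsets. Each class is dense in a square, and the squares overlap. A function in $\mathcal H$ that vanishes on one arc vanishes on the whole curve, and hence everywhere. Nevertheless, training on one short arc of each class gives vanishing error on any fixed bounded arcs.

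**Why the guarantee holds.** Proposition 3.2 yields an encoder whose coding gap is $\lambda^{1-o(1)}$ and whose norm is $\lambda^{-o(1)}$. Every solution inherits these bounds. On class $y$, the residual from its own subspace is then at most a power of $\lambda$, and this remains true on the target. The residual from any other subspace is bounded below somewhere on the source. An analytic function of norm $\lambda^{-o(1)}$ with this property can be as small as a power of $\lambda$ only on a set of vanishing volume.

### 3.1 The compression operator gives a closed-form classifier

Theorem 3.3 concerns near-global solutions of a nonconvex problem. The same mechanism is available without optimisation. Suppose that $\mathcal H$ is a Hilbert space with reproducing kernel $\kappa$. Let $\mathbf K_y$ be the Gram matrix of class $y$, let $\mathbf k_y(\mathbf x)=(\kappa(\mathbf x,\mathbf x_{y,i}))_{i\le n}$, and define

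$$
\sigma_y^2(\mathbf x)=\kappa(\mathbf x,\mathbf x)-\mathbf k_y(\mathbf x)^\top(\mathbf K_y+n\lambda\mathbf I)^{-1}\mathbf k_y(\mathbf x),\qquad g_\sigma(\mathbf x)=\arg\min_y\sigma_y(\mathbf x).
$$

This score is the quadratic form of ReduNet's class compression operator in the kernel feature space, with coding coefficient $1/\lambda$. It is also the Gaussian-process posterior variance, and is closely related to the incremental coding length of Wright et al. (2007).

**Theorem 3.4 (Generalisation of the compression operator).** *Let $m<D$. For generic offsets, every source, and $n,t$ as in Theorem 3.3, the following statements hold with probability at least $1-n^{-2}$.*

1. *Every target satisfies $\mathcal L_{\rm te}(g_\sigma)\le C\exp(-c\,t^{1-m/D}/\log t)$.*
2. *Suppose that $2m<D$. For any compact sets $L_y\subset N_y$, there is a deterministic $t_0$ such that, if $t\ge t_0$, then $g_\sigma(\mathbf x)=y$ at every point within distance $\lambda$ of $\psi_y(L_y)$.*

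The second statement gives zero error even when an adversary chooses the target inputs from these sets after seeing the classifier.

## 4 Fitting labels does not give the same guarantee

One might attribute Theorem 3.3 entirely to the analytic encoder class. The following example shows that the objective matters as well.

Take two classes in $\mathbb R^2$, with

$$
\psi_+(\theta)=(\theta,0),\qquad \psi_-(\theta)=(0,\theta),\qquad\theta\in\mathbb R .
$$

The source laws are supported in $(0,\infty)$ and the target laws in $(-\infty,0)$. The stable feature $\operatorname{sign}(|x_1|-|x_2|)$ equals the label in both environments. The environmental feature $\operatorname{sign}(x_1-x_2)$ equals the label in the source and its opposite in the target. This is a continuous counterpart of the noiseless reversal of Zhou et al. (2026a).

**Theorem 4.1 (Compression succeeds where label fitting reverses the ranking).** *In this model, let $\mathcal H$ have the kernel $\exp(\mathbf x^\top\mathbf x')$, and let the training inputs be observed exactly.*

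1. *Fix $a>0$, $d\ge2$ and $0<\tau<\tau_0$, and let $3\le\log(1/\lambda)\le c_0n$. With probability at least $1-Ce^{-cn}$, every solution of (1) has $\mathcal L_{\rm te}(g_F)\le C\lambda^c$.*
2. *For any training sample, any weights $w_{y,i}>0$ and any $\rho>0$, let $h$ minimise*
$$
\sum_{y,i}w_{y,i}\operatorname{loss}\big(y,h(\mathbf x_{y,i})\big)+\rho\|h\|_{\mathcal H}^2,
$$
*where the loss is $\log(1+e^{-yh})$ or $(y-h)^2$. Then*
$$
h(\psi_+(\theta))<h(\mathbf 0)<h(\psi_-(\theta'))\qquad\text{for all }\theta,\theta'<0. \tag{3}
$$

Thus the target area under the ROC curve of $h$ is zero, and every threshold has error at least $1/2$. If both classes have the same weighted latent sample, symmetry gives $h(\mathbf 0)=0$, and $\operatorname{sign}h$ has error one.

**Why the objectives differ.** Cross-entropy asks for inequalities, which analytic continuation does not preserve. Least squares asks for the equations $h=1$ and $h=-1$, which become incompatible where the continued manifolds meet. MCR² asks for homogeneous equations. These remain compatible, because the unnormalised encoder can vanish at an intersection.

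## 5 Discussion and scope

**Relation to the known failures.** The counterexamples of Zhou et al. (2026a) use four isolated inputs, so nothing connects the two backgrounds of a class. Our model supplies an analytic path between them, and the regulariser makes the encoder respect it. Their Waterbirds experiment uses a ReLU network, which does not satisfy (H1).

**Which assumptions are needed?** Neither $m<D$ nor genericity can simply be removed, for any learner (Appendix C.3). When object and background occupy separate coordinates, only the object needs positive codimension and a generic offset (Appendix C.2).

**Scope of the guarantee.** The constants are not explicit, and they deteriorate as the target moves away from the source. Labels must be correct. Input noise and optimisation error must be at most $\lambda$, which is very small at the fastest rate. We do not claim that natural images satisfy these conditions, or that gradient descent finds a solution of (1).

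## 6 Conclusion

On generic analytic manifolds of positive codimension, the coding geometry learned by an analytic encoder in one environment extends to every other environment. Analyticity carries compression beyond the training patch, and low dimensionality makes that compression accurate enough to survive the extension. Under these conditions, MCR² needs no additional invariance principle.

## Reproducibility statement

The results are theoretical. Appendix B contains all proofs and states the two nonelementary results that they use, the Łojasiewicz and Vapnik–Chervonenkis inequalities.

## Appendix overview

Appendix A discusses earlier work, and Appendix C examines the assumptions. The proofs are arranged as follows.

| Appendix | Content | Main-text result |
|---|---|---|
| B.1 | Optimal and near-optimal geometry | Lemma 3.1 |
| B.2 | Propagation from a finite sample | Used throughout |
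| B.3 | Separating polynomials | Proposition 3.2 |
| B.4–B.5 | Moment matching and target risk | Theorem 3.3 |
| B.6 | The compression operator | Theorem 3.4 |
| B.7 | Failure of label fitting | Theorem 4.1 |

## A Related work

### A.1 Maximal coding rate reduction and invariance

The theory of MCR² describes its optimal geometry and optimisation landscape on the training data (Yu et al., 2020; Wang et al., 2024, 2026). Zhou et al. (2026b) address label noise, while Zhou et al. (2026a) prove the negative OOD results that motivate this paper. Invariance methods use variation across training environments (Arjovsky et al., 2019; Krueger et al., 2021). Their guarantees depend on the number of environments or on support overlap (Rosenfeld et al., 2021; Ahuja et al., 2021). We replace these conditions with regularity of the class manifolds.

### A.2 Algebraic descriptions of data and analytic extrapolation

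Describing a class by its equations is the idea behind vanishing component analysis (Livni et al., 2013). Pauwels et al. (2021) show that a finite sample determines the bounded-degree equations of an irreducible algebraic set. Lasserre (2022) classifies with Christoffel functions, which are polynomial counterparts of our scores $\sigma_y$. Yarotsky (2013) shows that Gaussian-kernel posterior variance can vanish away from the observations. Theorem 3.4 compares the rates at which it vanishes on different class manifolds.

Kalavasis et al. (2024) use anti-concentration to transfer the error of low-degree polynomials between distributions, including ones with disjoint supports. Demanet and Townsend (2019), Adcock et al. (2026) and Wei et al. (2026) give extrapolation bounds for function approximation and regression. In our setting, the label need not extend to a continuous function on the ambient space, and the classes need not satisfy any exact equation in $\mathcal H$.

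Several proof tools are classical. Lemmas B.2 and B.3 are forms of the Remez and propagation-of-smallness inequalities (Brudnyi and Ganzburg, 1973; Vessella, 1999). The dimension count in Lemma B.5 is the auxiliary-polynomial method of Thue and Siegel; Coman and Poletsky (2007) give related estimates. Lemma B.6 adapts the scaling argument of Forster (2002). We prove the versions that we need.

## B Proofs of the main results

Positive constants $c,C$ may change between occurrences. They never depend on $n$, $t$, the sample or the encoder. Throughout, $\lambda=e^{-t}$. By (H1) and Cauchy's estimates, the unit ball of $\mathcal H$ is uniformly bounded and uniformly Lipschitz on each bounded subset of $\mathbb R^D$. We use this to pass between clean and perturbed inputs.

### B.1 Optimal and near-optimal coding geometry

**Proof of Lemma 3.1.** Fix a maximiser, and let $V_y$ be the range of $\mathbf M_y$.

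**Step 1: First-order conditions.** Put $\mathbf E=(\mathbf I+a\overline{\mathbf M})^{-1}$ and $\mathbf C_y=(\mathbf I+a\mathbf M_y)^{-1}$. The gradient of $J$ in $\mathbf M_y$ is a positive multiple of $\mathbf E-\mathbf C_y$. Optimality over positive semidefinite matrices of trace one gives

$$
(\mathbf E-\mathbf C_y)\mathbf M_y=\zeta_y\mathbf M_y, \tag{4}
$$

where $\zeta_y$ is the largest eigenvalue of $\mathbf E-\mathbf C_y$. Hence $\mathbf E\mathbf M_y$ is symmetric, so $\mathbf M_y$ commutes with $\overline{\mathbf M}$.

**Step 2: Exclude nested ranges.** Suppose that $V_1\subset V_2$. There are three cases.

First, let $\dim V_1\ge2$. Choose a small nonzero symmetric matrix $\boldsymbol\Delta$ of trace zero, supported on $V_1$. Both pairs $(\mathbf M_1\pm\boldsymbol\Delta,\mathbf M_2\mp\boldsymbol\Delta)$ are feasible and preserve $\overline{\mathbf M}$. By strict concavity of $\log\det$, one of them increases $J$.

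Second, let $\mathbf M_1=\mathbf v\mathbf v^\top$ and $\dim V_2\ge2$. Put $\mathbf S=\mathbf M_1+\mathbf M_2$. For unit vectors $\mathbf u\in V_2$ near $\mathbf v$, the pair $(\mathbf u\mathbf u^\top,\mathbf S-\mathbf u\mathbf u^\top)$ is feasible. The only determinant that changes is

$$
\det(\mathbf I+a\mathbf S-a\mathbf u\mathbf u^\top)=\det(\mathbf I+a\mathbf S)\big(1-a\mathbf u^\top(\mathbf I+a\mathbf S)^{-1}\mathbf u\big).
$$

A local maximum of a Rayleigh quotient is global. Thus $\mathbf v$ is an eigenvector for the smallest eigenvalue of $\mathbf S$ on $V_2$. This eigenvalue is at most $2/\dim V_2\le1$, whereas $\mathbf v^\top\mathbf S\mathbf v=1+\mathbf v^\top\mathbf M_2\mathbf v>1$.

Third, let $\mathbf M_1=\mathbf M_2=\mathbf v\mathbf v^\top$. By Step 1, $\mathbf v$ is an eigenvector of $\overline{\mathbf M}$, with eigenvalue at least $2/K$. Since $d\ge K$, there is a unit eigenvector $\mathbf w\perp\mathbf v$ with eigenvalue at most $1/K$. Replace the two class directions by $\sqrt{1-s}\,\mathbf v\pm\sqrt s\,\mathbf w$. The compression terms are unchanged, and mass $2s/K$ moves from the larger eigenvalue to the smaller one. This increases $J$ for small $s>0$.

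Each case contradicts optimality.

**Step 3: Bound the nonzero eigenvalues.** If $\zeta_y\le0$, then $\overline{\mathbf M}\succeq\mathbf M_y$, and equal traces force equality. Every $V_{y'}$ would then lie in $V_y$, contrary to Step 2. Hence $\zeta_y>0$. By continuity and compactness, there is $\zeta>0$ such that $\zeta_y\ge\zeta$ for all maximisers and all $y$.

If $s$ is a nonzero eigenvalue of $\mathbf M_y$, then (4) and $\mathbf E\preceq\mathbf I$ give $\zeta\le1-(1+as)^{-1}\le as$. Take $\tau_0=\zeta/a$. ∎

**Lemma B.1.** *Fix $0<\tau<\tau_0$. For $\mathbf M\in\mathcal M$, define the projectors $\mathbf P_y$ as in Section 2.3. If $\eta=J_\star-J(\mathbf M)$ is sufficiently small, then*

$$
\operatorname{tr}\big((\mathbf I-\mathbf P_y)\mathbf M_y\big)\le C\eta^c,\qquad \operatorname{tr}\big((\mathbf I-\mathbf P_{y'})\mathbf M_y\big)\ge c\quad(y'\ne y).
$$

**Proof.** The Łojasiewicz inequality states that continuous subanalytic functions $f,g$ on a compact subanalytic set, with $f^{-1}(0)\subset g^{-1}(0)$, satisfy $|g|\le C|f|^c$ (Bierstone and Milman, 1988, Theorem 6.4). Apply it on $\mathcal M$ to the analytic function $J_\star-J$ and the distance to its zero set. It places $\mathbf M$ within $C\eta^c$ of a maximiser.

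By Lemma 3.1 and Weyl's inequality, every eigenvalue of $\mathbf M_y$ is then at most $C\eta^c$ or greater than $\tau$. This proves the first bound.

At a maximiser, $\tau$ is not an eigenvalue of $\mathbf M_{y'}$, and $\mathbf P_{y'}$ projects onto $V_{y'}$. The second trace is therefore continuous there, and it is positive by Lemma 3.1. Compactness gives a positive lower bound on a neighbourhood of the set of maximisers. ∎

### B.2 Propagation from a finite sample

**Lemma B.2.** *Let $B\subset\mathbb R^\ell$ be a closed ball or cube, let $u$ be smooth near $B$, and let $q\ge0$ be an integer. Suppose that $|(u\circ\gamma)^{(q+1)}|\le(q+1)!\,\delta$ for every affine map $\gamma:[0,1]\to B$. If $|u|\le s$ on a subset of relative volume at least $\beta>0$, then*

$$
\max_B|u|\le s(2e\ell/\beta)^q+\delta .
$$

**Proof.** Fix an interior point of $B$. In polar coordinates about it, a ray of length $r$ contributes $r^\ell/\ell$ to the volume. A subset of that ray with relative length $\beta'$ contributes at most $\beta'r^\ell$. Hence some ray meets $\{|u|\le s\}$ in relative length at least $\beta/\ell$.

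Parametrise this ray by $[0,1]$. For $q\ge1$, choose points $z_0<\dots<z_q$ of this closed set with consecutive gaps at least $\beta/(\ell q)$. On $[0,1]$, the absolute values of their Lagrange basis polynomials sum to at most

$$
\Big(\frac{\ell q}{\beta}\Big)^q\sum_{j=0}^q\frac1{j!(q-j)!}\le\Big(\frac{2e\ell}{\beta}\Big)^q .
$$

The interpolation remainder is at most $\delta$, which proves the bound at the chosen point. For $q=0$, use the mean value theorem. ∎

Call a closed coordinate ball in $N_y$ *good* if $\psi_y$ extends holomorphically, with values in $\Omega$, to a neighbourhood of the closed complex ball of five times its radius. Every point is the centre of a good ball. For $u=h\circ\psi_y$ with $\|h\|_{\mathcal H}\le1$, Cauchy's estimate on discs of radius two gives

$$
|(u\circ\gamma)^{(j)}|\le C\,j!\,2^{-j} \tag{5}
$$

for every affine map $\gamma$ from $[0,1]$ into such a ball.

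**Lemma B.3.** *Fix a compact set $L\subset N_y$. Let $u=h\circ\psi_y$ with $\|h\|_{\mathcal H}\le1$, let $0<s<1$, and let $v$ be the volume of $\{\theta\in L:|u(\theta)|\le s\}$.*

*(a) If $v>0$, then $\max_L|u|\le Cs^{c/\log(C/v)}$.*

*(b) If $\max_L|u|\ge e^{-\Gamma}$ with $\Gamma\ge1$, then $v\le Cs^{c/\Gamma}$.*

**Proof.** Suppose first that $|u|\le s$ on a fraction $\beta$ of a good ball $B$. Apply Lemma B.2 and (5) with $q=\lfloor\log(1/s)/\log(4em/\beta)\rfloor$. This gives

$$
\max_B|u|\le C2^{-q}\le Cs^{\log2/\log(4em/\beta)} . \tag{6}
$$

The final bound in (6) also holds for $s\ge1$, since $u$ is bounded.

As $N_y$ is connected, $L$ is covered by the interiors of finitely many good balls whose interiors have connected union. In one of them, (6) applies with $\beta\ge cv$. Every nonempty overlap of interiors occupies a fixed positive fraction of both balls. Applying (6) along chains of overlapping balls proves (a), where we take $C$ large enough that $\log(C/v)\ge1$.

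Under the hypothesis of (b), and for $v>0$, part (a) gives $\log(C/v)\ge c\log(1/s)/(\Gamma+\log C)$. Rearranging proves (b). ∎

Write $\|h\|_y^2=n^{-1}\sum_ih(\mathbf x_{y,i})^2$.

**Lemma B.4.** *There is $c_0>0$ such that, for $3\le t\le c_0n^{1/m}$, the following holds with probability at least $1-Ce^{-cn}$. For every $y$, every compact $L\subset N_y$ and all $h$ with $\|h\|_{\mathcal H}\le1$,*

$$
\max_L|h\circ\psi_y|\le C_L(\|h\|_y+\lambda)^{c_L},
$$

*where $c_L,C_L>0$ are deterministic.*

**Proof.**

**Step 1: Control polynomial level sets.** Choose a good ball $B$ with $\beta=\mu_y(B)>0$, and put $q=\lceil t/\log2\rceil$. Consider the sets $\{\theta\in B:|T(\theta)|>s\}$, where $s\ge0$ and $T$ is a polynomial of degree at most $q$ in the coordinates of $B$. Each is a union of two polynomial threshold sets. Their VC dimension is therefore at most $V=Cq^m$.

For $n\ge\max\{V,2/\xi^2\}$, the probability that the empirical and true masses of some set in such a class differ by more than $\xi$ is at most $4(2en/V)^Ve^{-n\xi^2/8}$ (Vapnik and Chervonenkis, 1971, combined with Sauer's lemma). Take $\xi=\beta/4$. For sufficiently small $c_0$, this probability is at most $Ce^{-cn}$.

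**Step 2: Pass to analytic functions.** Let $T$ be the Taylor polynomial of $u=h\circ\psi_y$ of degree $q$ at the centre of $B$. By (5), $|u-T|\le C\lambda$ on $B$. Hence $|h(\mathbf x_{y,i})-T(\theta_{y,i})|\le C\lambda$ whenever $\theta_{y,i}\in B$.

Put $s=2\beta^{-1/2}\|h\|_y+C\lambda$. By Markov's inequality, $\{\theta\in B:|T|>s\}$ has empirical mass at most $\beta/4$. Its true mass is therefore at most $\beta/2$. Thus $|u|\le s+C\lambda$ on a subset of $B$ of $\mu_y$-mass at least $\beta/2$. Since $\mu_y$ has bounded density, this subset has volume at least $c$.

Apply Lemma B.3(a) on $L\cup B$; the case $s+C\lambda\ge1$ is trivial. A union bound over $y$ completes the proof. ∎

### B.3 Separating polynomials

**Lemma B.5.** *Let $\Phi:N\to\mathbb R^D$ be real-analytic, where $1\le\ell=\dim N<D$, and let $L\subset N$ be compact. For all large $k$, there are polynomials $Q_k$ of degree at most $k$ such that*

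$$
\|Q_k\|_1=1,\qquad |Q_k|\le\exp(-ck^{D/\ell})\ \text{ on }\Phi(L).
$$

*Moreover, almost every $\mathbf v\in\mathbb R^D$ satisfies $|Q_k(\mathbf v)|\ge k^{-3k}$ for all sufficiently large $k$.*

**Proof.**

**Step 1: Count dimensions.** Cover $L$ by finitely many coordinate balls such that $\Phi$ has a bounded holomorphic extension to each complex ball of twice the radius. Require all derivatives of $Q\circ\Phi$ of order less than $q$ to vanish at each centre. These are at most $Cq^\ell$ real linear conditions on $Q$.

Polynomials of degree at most $k$ form a space of dimension at least $k^D/D!$. A nonzero solution therefore exists for $q=\lfloor ck^{D/\ell}\rfloor$. Normalise it so that $\|Q_k\|_1=1$.

On the complex balls, $|Q_k\circ\Phi|\le C^k$. The Schwarz lemma, applied on complex lines through each centre, gives $|Q_k\circ\Phi|\le C^k2^{-q}$ on $L$. Since $D/\ell>1$, the first assertion follows.

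**Step 2: Bound the values at generic points.** Tensor-product Lagrange interpolation on $\{0,1/k,\dots,1\}^D$ gives

$$
1=\|Q_k\|_1\le(4e)^{Dk}\max_{[0,1]^D}|Q_k| .
$$

Fix a cube containing $[0,1]^D$. Suppose that $\{|Q_k|\le k^{-3k}\}$ occupies a fraction at least $k^{-2}$ of it. Lemma B.2, with $q=k$ and $\delta=0$, then bounds $|Q_k|$ on the cube by $(2eD/k)^k$. This is impossible for large $k$. The exceptional fractions are thus summable. Apply the Borel–Cantelli lemma on an increasing sequence of cubes. ∎

**Proof of Proposition 3.2.** It suffices to treat sets $L_y$ from fixed countable compact exhaustions of the manifolds. Apply Lemma B.5 to $\varphi_{y'}$ and $L_{y'}$, obtaining polynomials $Q_{y',k}$ that do not depend on the offsets.

By Fubini's theorem, generic offsets place every point $\varphi_y(\theta_y^\circ)+\mathbf b_y-\mathbf b_{y'}$, with $y\ne y'$, outside all the resulting null sets. Define

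$$
p_y(\mathbf x)=\prod_{y'\ne y}k^{3k}Q_{y',k}(\mathbf x-\mathbf b_{y'}).
$$

For large $k$, we have $|p_y(\psi_y(\theta_y^\circ))|\ge1$ and $\operatorname{size}(p_y)\le Ck\log k$. On $\psi_{y'}(L_{y'})$, we have $|p_y|\le\exp(Ck\log k-ck^{D/m})$. Choose $k=\lceil C_1t^{m/D}\rceil$ with $C_1$ sufficiently large. ∎

### B.4 Matching an optimal moment exactly

Separating polynomials keep different classes from interfering. We also need the optimal geometry within each class.

**Lemma B.6.** *Fix a class $y$ and a positive semidefinite matrix $\mathbf M_y^\star$ of trace one. With probability at least $1-Ce^{-cn}$, there is a polynomial map $G_y:\mathbb R^D\to\mathbb R^d$ of degree less than $d$, with coefficients bounded by $C$, such that $\|G_y\|_2\ge1$ everywhere and*

$$
\frac1n\sum_i\frac{G_yG_y^\top}{\|G_y\|_2^2}\big(\psi_y(\theta_{y,i})\big)=\mathbf M_y^\star .
$$

**Proof.** Write $\mathbf M_y^\star=\mathbf U\operatorname{diag}(\pi_1,\dots,\pi_r)\mathbf U^\top$, where all $\pi_j>0$ and $\mathbf U$ has orthonormal columns. Choose an input coordinate $\xi$ such that $\xi\circ\psi_y$ is nonconstant, and put $\mathbf v=(1,\xi,\dots,\xi^{r-1})^\top$. Expectations below are over clean source inputs of class $y$.

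**Step 1: Define a coercive potential.** The level sets of $\xi\circ\psi_y$ have volume zero. Hence, for a unit vector $\mathbf w$, the function $\mathbf w^\top\mathbf v$ does not vanish identically on the source support. By compactness, its maximum absolute value there is at least $c$, uniformly in $\mathbf w$.

Apply Lemma B.3(b) to a fixed multiple of $\omega\,\mathbf w^\top\mathbf v$. It gives $\Pr(|\mathbf w^\top\mathbf v|\le s)\le Cs^c$, and therefore $\mathbb E\log|\mathbf w^\top\mathbf v|\ge-C$.

On lower triangular $r\times r$ matrices with positive diagonal, define

$$
\Psi(\mathbf A)=\mathbb E\log\|\mathbf A\mathbf v\|_2-\sum_j\pi_j\log A_{jj}.
$$

This function is invariant under positive scaling, so restrict it to $\|\mathbf A\|_F=1$. Some row then has norm at least $r^{-1/2}$, which bounds the expectation below. Thus $\Psi\to\infty$ as $\min_jA_{jj}\to0$. The set $\mathcal S=\{\Psi\le\min\Psi+1\}$ is consequently compact and consists of invertible matrices.

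**Step 2: Minimise the empirical potential.** Let $\widehat\Psi$ be the empirical version of $\Psi$. On $\mathcal S$, the integrand is uniformly bounded and uniformly Lipschitz in $\mathbf A$. Hoeffding's inequality on a fixed finite net gives $\sup_{\mathcal S}|\widehat\Psi-\Psi|\le1/3$ with probability at least $1-Ce^{-cn}$.

A minimiser $\mathbf A$ of $\widehat\Psi$ on $\mathcal S$ then has $\Psi(\mathbf A)\le\min\Psi+2/3$. It is therefore a local minimiser of $\widehat\Psi$, also without the normalisation.

Put $\mathbf z=\mathbf A\mathbf v/\|\mathbf A\mathbf v\|_2$. Differentiating along $(\mathbf I+s\mathbf B)\mathbf A$, for lower triangular $\mathbf B$, gives $\widehat{\mathbb E}[\mathbf z^\top\mathbf B\mathbf z]=\sum_j\pi_jB_{jj}$. Hence $\widehat{\mathbb E}[\mathbf z\mathbf z^\top]=\operatorname{diag}(\pi_j)$. Since $\|\mathbf v\|_2\ge1$ and $\mathcal S$ is compact, $G_y=C\mathbf U\mathbf A\mathbf v$ has all the required properties. ∎

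### B.5 From separation to target prediction

Fix a maximiser $\mathbf M^\star$ of $J$. Let $\mathcal E$ be the event on which Lemma B.4 holds and Lemma B.6 holds for every class. It has probability at least $1-Ce^{-cn}$ and does not depend on the target. The next result uses neither genericity nor $m<D$.

**Proposition B.7.** *Let $\Gamma\ge1$. Suppose that $\mathcal E$ holds and that there are polynomials $p_y$ such that*

- *$\operatorname{size}(p_y)\le\Gamma$;*
- *$|p_y|\ge1$ at the clean training inputs of class $y$;*
- *$|p_y|\le\lambda e^\Gamma$ at the clean training inputs of the other classes.*

*Then every solution of (1) has $\mathcal L_{\rm te}(g_F)\le Ce^{-ct/\Gamma}$, with constants independent of $\Gamma$.*

**Proof.** We may assume that $t/\Gamma$ exceeds a sufficiently large constant, since otherwise the bound holds after increasing $C$.

**Step 1: Construct a competitor.** Choose $C_0$ so that $C_0\omega\ge2$ on all source input supports, and set

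$$
F^\circ=C_0\,\omega\sum_yp_yG_y .
$$

By (H2), $\|F^\circ\|_{\mathcal H}\le e^{C\Gamma}$. At a clean input of class $y$, the $y$th summand is parallel to $G_y$ and has norm at least two. The other summands and the input perturbation together change this vector by at most $\lambda e^{C\Gamma}$.

Thus $F^\circ$ is feasible, and $\mathbf M(F^\circ)$ is within $\lambda e^{C\Gamma}$ of $\mathbf M^\star$. Since $J$ is Lipschitz on $\mathcal M$, the value of $F^\circ$ in (1) is at least $J_\star-\lambda e^{C\Gamma}$.

**Step 2: Bound every solution.** Comparison with $F^\circ$ gives

$$
\big(J_\star-J(\mathbf M(F))\big)+\lambda\|F\|_{\mathcal H}^2\le\lambda e^{C\Gamma}.
$$

Both terms are nonnegative. Hence $\|F\|_{\mathcal H}\le e^{C\Gamma}$, and the coding gap is at most $\lambda^{1/2}$.

Define the residuals $R_y=(\mathbf I-\mathbf P_y)F$. Choose $A=e^{C\Gamma}$ to bound the $\mathcal H$-norm of every coordinate of every $R_y$, as well as every $\|F(\mathbf x_{y,i})\|_2$. Lemma B.1 and the inequalities $1\le\|F(\mathbf x_{y,i})\|_2\le A$ give

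$$
\frac1n\sum_i\|R_y(\mathbf x_{y,i})\|_2^2\le CA^2\lambda^c,\qquad
\frac1n\sum_i\|R_{y'}(\mathbf x_{y,i})\|_2^2\ge c\quad(y'\ne y). \tag{7}
$$

**Step 3: The correct residual stays small.** Fix $y$ and put $L=\operatorname{supp}\mu_y\cup\operatorname{supp}\nu_y$. Apply Lemma B.4 to each coordinate of $R_y/A$, using the first bound in (7). At every $\mathbf x$ within distance $\lambda$ of $\psi_y(L)$, we obtain

$$
\|R_y(\mathbf x)\|_2/A\le C\lambda^{c}. \tag{8}
$$

**Step 4: An incorrect residual is rarely small.** Fix $y'\ne y$. By the second bound in (7), some coordinate $h$ of $R_{y'}/A$ satisfies

$$
\max_L|h\circ\psi_y|\ge c/A-C\lambda\ge e^{-C\Gamma}.
$$

Suppose that $\|R_{y'}(\mathbf x)\|_2\le\|R_y(\mathbf x)\|_2$ at some $\mathbf x$ within distance $\lambda$ of $\psi_y(\theta)$, where $\theta\in L$. Then (8) implies $|h(\psi_y(\theta))|\le\lambda^{c}$, after decreasing $c$. By Lemma B.3(b), the set of such $\theta$ has volume at most $Ce^{-ct/\Gamma}$.

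The target density is bounded, so summing over $y'$ and averaging over $y$ proves the result. ∎

**Proof of Theorem 3.3.** Take the polynomials of Proposition 3.2 with $L_y=\operatorname{supp}\mu_y$, and let $\Lambda=Ct^{m/D}\log t$ bound their sizes. These polynomials do not depend on the sample.

We have $\|\omega p_y\|_{\mathcal H}\le e^{C\Lambda}$ and $|p_y(\psi_y(\theta_y^\circ))|\ge1$. For any fixed compact $L\subset N_y$, Lemma B.3(b) on $L\cup\{\theta_y^\circ\}$ therefore gives

$$
\operatorname{vol}\{\theta\in L:|p_y(\psi_y(\theta))|\le s\}\le Cs^{c/\Lambda},\qquad 0<s<1. \tag{9}
$$

Take $L=L_y$ and $s=\exp(-C_2\Lambda\log n)$. For sufficiently large $C_2$, the set in (9) has $\mu_y$-mass at most $n^{-4}$. With probability at least $1-Kn^{-3}$, we thus have $|p_y|\ge s$ at every clean training input of class $y$, for all $y$.

On this event, the polynomials $p_y/s$ satisfy the three conditions of Proposition B.7 with $\Gamma=C\Lambda\log n$. Its intersection with $\mathcal E$ has probability at least $1-n^{-2}$ for large $n$, and does not depend on the target. Proposition B.7 now gives (2). ∎

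### B.6 The compression operator

**Proof of Theorem 3.4.** Work on the event of Lemma B.4. The Woodbury identity and the Cauchy–Schwarz inequality give

$$
\sigma_y(\mathbf x)=\sup\big\{|h(\mathbf x)|:\ \|h\|_{\mathcal H}^2+\lambda^{-1}\|h\|_y^2\le1\big\}. \tag{10}
$$

Fix a compact set $L\subset N_y$, and let $\mathbf x$ be within distance $\lambda$ of $\psi_y(\theta)$ for some $\theta\in L$.

**Step 1: Bound the correct score.** Every admissible $h$ in (10) has $\|h\|_{\mathcal H}\le1$ and $\|h\|_y\le\lambda^{1/2}$. Lemma B.4 gives $\sigma_y(\mathbf x)\le C\lambda^c$.

**Step 2: Bound the other scores.** Let $p$ have size at most $\Lambda\ge1$, and suppose that $|p|\le\lambda$ on $\psi_{y'}(\operatorname{supp}\mu_{y'})$. Then $\|\omega p\|_{\mathcal H}\le e^{C\Lambda}$ and $\|\omega p\|_{y'}\le\lambda e^{C\Lambda}$. Testing (10) for class $y'$ with $e^{-C\Lambda}\omega p$ gives

$$
\sigma_{y'}(\mathbf x)\ge e^{-C\Lambda}|p(\psi_y(\theta))|-C\lambda . \tag{11}
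$$

Take $p=p_y$ from Proposition 3.2, so that $\Lambda=Ct^{m/D}\log t$. For large $t$, an error forces $|p_y(\psi_y(\theta))|\le\lambda^c$. Equation (9) proves the first assertion.

**Step 3: Obtain a pointwise bound when $2m<D$.** Apply Lemma B.5 to the map

$$
(\theta,\theta')\mapsto\varphi_y(\theta)-\varphi_{y'}(\theta')
$$

on each member of a fixed compact exhaustion of $N_y\times N_{y'}$. For generic offsets, $\mathbf b_{y'}-\mathbf b_y$ avoids all the resulting null sets. Choose a member containing $L\times\operatorname{supp}\mu_{y'}$, and define

$$
p_\theta(\mathbf x)=k^{3k}Q_k\big(\varphi_y(\theta)+\mathbf b_{y'}-\mathbf x\big),\qquad k=\lceil C_1t^{2m/D}\rceil .
$$

For large $C_1$, we have $|p_\theta|\le\lambda$ on $\psi_{y'}(\operatorname{supp}\mu_{y'})$. Also,

$$
|p_\theta(\psi_y(\theta))|=k^{3k}|Q_k(\mathbf b_{y'}-\mathbf b_y)|\ge1 .
$$

The size of $p_\theta$ is at most $Ck\log k=o(t)$, uniformly over $\theta\in L$. By (11), $\sigma_{y'}(\mathbf x)\ge e^{-o(t)}$ uniformly. For large $t$, this exceeds the bound in Step 1. ∎

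### B.7 Failure of label fitting

**Proof of Theorem 4.1.**

**Step 1: MCR².** Let $\theta_{\min}>0$ be a lower bound for both source supports. The polynomials $p_+=x_1/\theta_{\min}$ and $p_-=x_2/\theta_{\min}$ satisfy Proposition B.7 with constant $\Gamma$. This proves the first assertion.

**Step 2: Cross-entropy.** The logistic loss has strictly negative derivative in the margin. Stationarity therefore gives

$$
h(\mathbf x)=\sum_i\alpha_ie^{\theta_{+,i}x_1}-\sum_i\beta_ie^{\theta_{-,i}x_2},\qquad\alpha_i,\beta_i>0 .
$$

This function is strictly increasing in $x_1$ and strictly decreasing in $x_2$, which proves (3).

**Step 3: An auxiliary function for least squares.** We use Fredholm's expansion. Let $\mu$ be a nonzero positive measure with finite support in $(0,\infty)$. For $\mathbf s=(s_1,\dots,s_j)$, let $\Delta_j(u;\mathbf s)$ be the determinant of the matrix $[e^{vw}]$ whose rows have $v=u,s_1,\dots,s_j$ and whose columns have $w=0,s_1,\dots,s_j$. Define

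$$
W(u)=\sum_{j\ge0}\frac1{j!}\int\Delta_j(u;\mathbf s)\,d\mu^{\otimes j}(\mathbf s),\qquad\Delta_0=1 .
$$

The sum is finite, because repeated nodes make the determinant zero. Expansion along the first row gives

$$
\Delta_j(u;\mathbf s)=\det[e^{s_is_l}]_{i,l\le j}-\sum_{l=1}^je^{us_l}\Delta_{j-1}(s_l;\mathbf s^{(l)}),
$$

where $\mathbf s^{(l)}$ omits $s_l$. Consequently,

$$
W(u)+\int e^{us}W(s)\,d\mu(s)=W_\infty \tag{12}
$$

for a constant $W_\infty$, which equals $\lim_{u\to-\infty}W(u)$.

For $j\ge1$ and distinct nodes, $\Delta_j(0;\mathbf s)>0$, since it is a Gram determinant of a strictly positive definite kernel. The function $\Delta_j(\cdot\,;\mathbf s)$ vanishes at $s_1,\dots,s_j$. Its derivative is a nonzero combination of $j$ real exponentials, so it has at most $j-1$ real zeros. Rolle's theorem places all of them between the nodes.

Hence $\Delta_j(\cdot\,;\mathbf s)$ is strictly decreasing on $(-\infty,\min_is_i]$. It follows that

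$$
W_\infty>W(u)>W(0)>0\qquad(u<0). \tag{13}
$$

Finally, any function $r$ for which $r(u)+\int e^{us}r(s)\,d\mu(s)$ is constant is a multiple of $W$. To see this, subtract a multiple of (12) so that the constant becomes zero. Multiply the resulting equation by its solution and integrate against $\mu$. Positive semidefiniteness of the kernel shows that the solution vanishes $\mu$-almost everywhere. The equation then makes it vanish everywhere.

**Step 4: Least squares.** Put

$$
\widehat\mu_\pm=\rho^{-1}\sum_iw_{\pm,i}\delta_{\theta_{\pm,i}},\qquad r_+(u)=1-h(u,0),\qquad r_-(u)=1+h(0,u).
$$

Stationarity reads

$$
h(\mathbf x)=\int e^{sx_1}r_+(s)\,d\widehat\mu_+(s)-\int e^{sx_2}r_-(s)\,d\widehat\mu_-(s). \tag{14}
$$

Let $W_\pm$ be the functions of Step 3 for $\widehat\mu_\pm$, and put $h_0=h(\mathbf 0)$. Restricting (14) to each axis and using Step 3 gives

$$
r_\pm(u)=(1\mp h_0)\,W_\pm(u)/W_\pm(0).
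$$

By (12) and (13), the numbers $A_\pm=\int W_\pm\,d\widehat\mu_\pm/W_\pm(0)$ are positive. Evaluating (14) at the origin gives $h_0=(1-h_0)A_+-(1+h_0)A_-$. Therefore

$$
h_0=\frac{A_+-A_-}{1+A_++A_-}\in(-1,1).
$$

For $u<0$, (13) now gives $r_\pm(u)>1\mp h_0$. These two inequalities are exactly (3). ∎

## C Additional consequences and distinctions

### C.1 Admissible encoder classes

For the exponential kernel, the functions $\mathbf x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. For the Gaussian kernel of bandwidth $s$, the corresponding basis is $\omega\mathbf x^\alpha/(s^{|\alpha|}\sqrt{\alpha!})$, with $\omega=e^{-\|\mathbf x\|_2^2/(2s^2)}$. Condition (H2) follows directly, and the Cauchy–Schwarz inequality gives (H1) with $\Omega=\mathbb C^D$.

Theorem 3.3 does not use a Hilbert structure. It also applies to infinite-width networks

$$
h(\mathbf x)=\int\cos(\mathbf w^\top\mathbf x+b)\,d\chi(\mathbf w,b),\qquad\|h\|_{\mathcal H}=\inf_\chi\int e^{\|\mathbf w\|_2}\,d|\chi|,
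$$

in which the frequencies are trained. Condition (H1) holds on $\|\operatorname{Im}\mathbf z\|_2<1$. For $\omega=e^{-\|\mathbf x\|_2^2/2}$, the Fourier transform of $\omega\mathbf x^\alpha$ is a Hermite polynomial times a Gaussian. The Cauchy–Schwarz inequality then gives $\|\omega\mathbf x^\alpha\|_{\mathcal H}\le C\sqrt{\alpha!}$, which proves (H2).

### C.2 Offsets need not mark the background

Suppose that $N_y=O_y\times\mathcal B$, where $O_y$ is an object manifold of dimension $m'\ge1$. Let the first $D'>m'$ input coordinates depend only on the point of $O_y$, and apply generic offsets to these coordinates alone. The remaining coordinates may be any analytic functions of the latent variables. In particular, the background may be full-dimensional and generated by the same map for every class.

Apply Proposition 3.2 in $\mathbb R^{D'}$, and regard its polynomials as functions on $\mathbb R^D$. The proof in Appendix B.5 is unchanged, and gives (2) with $t^{1-m'/D'}$ in place of $t^{1-m/D}$. The learner does not need to know which coordinates describe the object.

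### C.3 Positive codimension and genericity cannot be dropped

Take two classes with $N_y=\mathbb R^m$ and $\varphi_y(\theta)=(\theta,\mathbf 0)$. Their images coincide whenever $\mathbf b_1-\mathbf b_2\in\mathbb R^m\times\{\mathbf 0\}$. This holds for every choice of offsets if $m=D$, and for a nonempty null set of offsets if $m<D$.

In either case, fix any source. Choose a target in which the two classes occupy disjoint balls of the common image. Exchanging their labels gives another admissible target. The errors of any classifier on these two targets sum to at least one, so no learner has vanishing error on both.
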